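\documentclass[10pt,a4paper,leqno]{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{mydef}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\dpw}{d_{\mathrm{PW}}}
\newcommand{\dd}{\,\mathrm d}

\begin{document}
\title{Metric Universality of Optimal Transport with $\mathfrak{so}(d)$-Invariance:\\ From Flat Tori to Convex Shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the Procrustes--Wasserstein distance is universal already in the plane: every finite metric is exactly the matrix of squared distances between suitable real-analytic convex domains, which can be taken arbitrarily close in shape to a disc. The same holds for convex bodies and for nearly Gaussian densities in every dimension $d\ge2$, and for planar point clouds. The square cannot be replaced by a smaller power. The proof shows that each of these families contains every flat torus with distortion arbitrarily close to one. We also characterize the finite metric spaces that are approximately realized by nearly uniform densities on a disc: they are those approximately realized in quotients of Euclidean spaces by abelian groups. Finally, we show that the planar Earth Mover's Distance modulo rigid motions contains every finite metric space almost isometrically.
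\end{abstract}

\section{Introduction}
Optimal transport turns the probability measures on $\R^d$ into a metric space, whose quadratic distance $W_2$ obeys the least action principle of Benamou and Brenier \cite{BB}. When the measures represent shapes, their position and orientation are irrelevant, and one minimizes over rigid motions. This leads to the Procrustes--Wasserstein (PW) distance \cite{GJB,Adamo} and, for $W_1$, to the Earth Mover's Distance under rigid motions \cite{CG}.

Meugang Toukam, von Renesse and Storn \cite{MRS} recently obtained the PW distance from a modified Benamou--Brenier (MBB) problem in which rigid velocities cost nothing. They proved that it is a Euclidean distance on Gaussians. They also observed that the rotation is ill-conditioned near radial densities, which is one reason why their convergence theory is local. The Gaussian formula, together with the polynomial-time algorithm for planar point clouds in \cite{Rubix}, might suggest that regular planar shapes have a simple geometry. One would then hope to represent them faithfully by invariant feature vectors, as linearized transport \cite{Wang} does for regular measures before the quotient is taken.

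The strongest obstruction to such representations is universality. Andoni, Naor and Neiman \cite{ANN} proved that, for $p>1$ and every finite metric space $(X,\delta)$, the snowflake $(X,\delta^{1/p})$ embeds into $(\mathcal P_p(\R^3),W_p)$ with distortion $1+\varepsilon$. Their construction (i) needs three dimensions to keep chains of atoms from crossing, (ii) uses singular measures, and (iii) is approximate. They left the planar case open; see also \cite{PWe}. Its counterpart for $p=1$ is a question of Bourgain \cite{Bou}, toward which Naor and Schechtman \cite{NS} proved nonembeddability into $L^1$. For quotients, Khot and Naor \cite{KN} showed that flat tori can be far from Euclidean, Zolotov \cite{Zol} related flat spaces to Wasserstein spaces over $\R^N$ with $N$ unbounded, and \cite{Blum} estimates the Euclidean distortion of many orbit spaces.

This leads to the question: which metric spaces can be realized by shapes, and does the answer become simple when the shapes are planar, smooth and convex?

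\subsubsection*{Our contributions}
We show that the degeneracy at radial densities found in \cite[Section~8]{MRS} suffices to realize the square root of every finite metric. The only source of this complexity is the minimization over one angle.
\begin{enumerate}
\item \textbf{Exact universality.} For every $d\ge2$ and every finite metric space $(X,\delta)$ there are real-analytic convex bodies in $\R^d$ whose uniform distributions satisfy
\[
\dpw^2(\mu_x,\mu_y)=\delta(x,y)\qquad\text{for all }x,y\in X .
\]
The same holds for dilations of nearly Gaussian densities (Theorem~\ref{thm:main}). Thus the restrictions (i)--(iii) all disappear in the quotient. The exponent is optimal (Section~\ref{sec:disc}).
\item \textbf{Flat tori and the geometry at the disc.} These families contain every flat torus with distortion $1+\varepsilon$. Theorem~\ref{thm:char} characterizes the finite configurations that occur near the uniform density on a disc.
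\item \textbf{Planar point clouds.} For every $p\in[1,\infty)$, the space $(X,\delta^{1/p})$ embeds with distortion $1+\varepsilon$ into planar point clouds with $W_p$ modulo rigid motions (Theorem~\ref{thm:clouds}). This answers the rigid-motion invariant versions of the planar questions in \cite{Bou,ANN}. It does not decide those questions without the quotient.
\item \textbf{No faithful invariant features.} Planar convex shapes do not embed, even coarsely, into a Banach space of nontrivial type or a complete CAT(0) space (Corollary~\ref{cor:nogo}).
\end{enumerate}

\section{The Modified Benamou--Brenier Distance near Symmetric Shapes}
In this section we reduce the MBB distance between nearly symmetric shapes to a linear circle action.

\subsection{Definitions and static formulation}
The squared MBB distance $\bar d^2(\mu,\nu)$ is the infimum of $\int_0^1\!\int|V_t|^2\dd\mu_t\dd t$ over the curves from $\mu$ to $\nu$ with
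\[
\partial_t\mu_t+\nabla\cdot\big(\mu_t(V_t+E_tx+C_t)\big)=0,\qquad E\in L^2((0,1);\mathfrak{so}(d)),\quad C\in L^2((0,1);\R^d).
\]
We only use its static form. By \cite[Theorem~1 and Lemma~7]{MRS}, centered $\mu,\nu\in\mathcal P_2(\R^d)$ satisfy
\begin{equation}\label{eq:static}
\bar d(\mu,\nu)=\min_{Q\in SO(d)}W_2(\mu,Q_\#\nu),\qquad \dpw(\mu,\nu)=\min_{Q\in O(d)}W_2(\mu,Q_\#\nu).
\end{equation}

A map $f$ has \emph{distortion at most $D$} if $c\,d(x,y)\le d(f(x),f(y))\le Dc\,d(x,y)$ for some $c>0$ and all $x,y$. A \emph{flat torus} is a quotient $\R^N/B\Z^N$, with $B$ invertible, carrying the quotient of the Euclidean metric.

\begin{mydef}[Circle quotient]
A frequency vector is a tuple $k=(k_j)_{j\in J}$ of finitely many distinct positive integers. For $a,b\in\CC^J$ and $\theta\in\R$ we set
\[
\theta\cdot a=(e^{ik_j\theta}a_j)_{j\in J},\qquad D_k(a,b)=\min_\theta|a-\theta\cdot b| .
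\]
\end{mydef}

\subsection{Equivariant deformations}
We write $x=(z,x')\in\CC\times\R^{d-2}$ and $K=O(2)\times O(d-2)$, so that $K=O(2)$ for $d=2$. The rotation of the $z$-plane by the angle $\theta$ is denoted by $R_\theta$.

\begin{assumption}[Reference shape]\label{ass}
The measure $\rho\in\mathcal P_2(\R^d)$ is $K$-invariant. If $d\ge3$, its covariance $\operatorname{diag}(\lambda,\lambda,\lambda',\dots,\lambda')$ satisfies $\lambda\ne\lambda'$. The function $\zeta\in C_c^\infty(\R^d)$ is radial and equals one on an open subset of $\{z\neq0\}$ of positive $\rho$-measure.
\end{assumption}

Given a frequency vector $k$ and $a\in\CC^J$, define
\[
u_a(x)=\zeta(x)\sum_{j\in J}\gamma_j\operatorname{Re}\big(\bar a_jz^{4k_j}\big)
\]
with constants $\gamma_j>0$. Then $u_a\circ\kappa^{-1}=u_{\kappa a}$ for $\kappa\in K$, where $R_\theta$ acts by $a\mapsto(4\theta)\cdot a$, the reflection $z\mapsto\bar z$ acts by $a\mapsto\bar a$, and $O(d-2)$ acts trivially.

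The quadratic form $a\mapsto\int|\nabla u_a|^2\dd\rho$ is therefore invariant under the circle. As the frequencies are distinct, it is a linear combination of the $|a_j|^2$. The coefficients are positive by the assumption on $\zeta$. We choose the $\gamma_j$ so that
\begin{equation}\label{eq:norm}
\|\nabla u_a\|_{L^2(\rho)}=|a|.
\end{equation}
The matrix $M(a)=\int\nabla u_a\otimes x\dd\rho$ satisfies $M((4\theta)\cdot a)=R_\theta M(a)R_\theta^\top$. As functions of $\theta$, the left side contains only the frequencies $\pm4k_j$, and the right side has degree at most two. Hence
\begin{equation}\label{eq:orth}
\int\nabla u_a\otimes x\dd\rho=0 .
\end{equation}

Let $\Phi_a$ be the time-one flow of $\nabla u_a$, and put $\mu_a=(\Phi_a)_\#\rho$. Then $\kappa_\#\mu_a=\mu_{\kappa a}$ for $\kappa\in K$. In particular, $\mu_a$ is invariant under $R_{\pi/2}$ and $O(d-2)$. It is thus centered, with covariance of the form $\Sigma_a=\operatorname{diag}(\lambda_a,\lambda_a,\lambda_a',\dots,\lambda_a')$.

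\begin{mydef}[Rich family]
A set $\mathcal S\subset\mathcal P_2(\R^d)$ is rich if there are $\rho,\zeta$ as in Assumption~\ref{ass} such that, for every frequency vector $k$, we have $\mu_a\in\mathcal S$ for all sufficiently small $a$.
\end{mydef}

For fixed $k$ we have $\Phi_a\to\mathrm{id}$ in $C^\infty$ as $a\to0$. Consequently, the following families are rich, for any prescribed closeness in any $C^r$ norm.
\begin{enumerate}
\item[(a)] Uniform distributions on real-analytic, positively curved convex bodies close to the unit ball. Take $\rho$ uniform on the disc if $d=2$, and on a slightly elongated spheroid if $d\ge3$. Take $\zeta=1$ near its support. There $u_a$ is a harmonic polynomial, so $\Phi_a$ is analytic and preserves volume.
\item[(b)] Smooth, uniformly log-concave densities close to the standard Gaussian. Take $\rho$ Gaussian, with $\lambda=1$ and, if $d\ge3$, with $\lambda'\ne1$ close to one.
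\item[(c)] The set $\mathcal D_\varepsilon$ of centered smooth probability densities $f$ on the closed unit disc with $|\pi f-1|\le\varepsilon$. Take $\rho$ uniform and $\zeta$ supported in the open disc.
\end{enumerate}

The next lemma is a quotient version of the first-order identification of $W_2$ with a Hilbert norm \cite{Otto}. It is important that its error is multiplicative.

\begin{lemma}[Linearization of the quotient distance]\label{lem:lin}
Fix $\rho,\zeta,k$. There are $C,\tau_0>0$ such that, if $|a|,|b|\le\tau\le\tau_0$ and $D_k(a,\bar b)\ge2D_k(a,b)$, then
\[
(1-C\tau)D_k(a,b)\le\dpw(\mu_a,\mu_b)=\bar d(\mu_a,\mu_b)\le(1+C\tau)D_k(a,b).
\]
\end{lemma}

\begin{proof}
All constants depend only on $\rho,\zeta,k$.

\emph{Step 1 (Upper bound).} The map $(a,x)\mapsto\Phi_a(x)$ is smooth and equals $x$ outside a fixed ball centered at the origin. Its derivative in $a$ at $a=0$ is $b\mapsto\nabla u_b(x)$. Therefore
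\begin{equation}\label{eq:flow}
\|\Phi_a-\mathrm{id}\|_\infty\le C\tau,\qquad\|\Phi_a-\Phi_b-\nabla u_{a-b}\|_\infty\le C\tau|a-b| .
\end{equation}
With \eqref{eq:norm}, this gives $W_2(\mu_a,\mu_b)\le(1+C\tau)|a-b|$. Replacing $b$ by $\theta\cdot b$ yields $\bar d(\mu_a,\mu_b)\le(1+C\tau)D_k(a,b)$.

\emph{Step 2 (Reduction to $K$).} Let $Q\in O(d)$ and $W=W_2(\mu_a,Q_\#\mu_b)$. We claim that
\begin{equation}\label{eq:claim}
W\ge(1-C\tau)|a-\kappa b|\quad\text{for some }\kappa\in K,\text{ with }\kappa=Q\text{ if }d=2 .
\end{equation}
We may assume $W\le2\tau$, since $|a-\kappa b|\le2\tau$.

Let $d\ge3$. The second moments are bounded, so the covariances of $\mu_a$ and $Q_\#\mu_b$ differ by $O(W)$; that is, $\|\Sigma_aQ-Q\Sigma_b\|\le CW$. The off-diagonal blocks of this matrix are $(\lambda_a-\lambda_b')Q_{12}$ and $(\lambda_a'-\lambda_b)Q_{21}$. As $\lambda\ne\lambda'$, both $Q_{12}$ and $Q_{21}$ are $O(W)$ for small $\tau_0$. Polar decomposition of the diagonal blocks gives $\kappa\in K$ with $\|Q-\kappa\|\le CW$.

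For $d=2$ take $\kappa=Q$. In both cases, after replacing $(b,Q)$ by $(\kappa b,Q\kappa^{-1})$, we may assume $\kappa=I$ and $\|Q-I\|\le CW$.

\emph{Step 3 (Lower bound).} Put $w=u_{a-b}$ and $e=|a-b|$, so that $\|w\|_{C^2}\le Ce$. By \eqref{eq:flow} and \eqref{eq:norm},
\[
\int w\dd(\mu_a-\mu_b)=\int|\nabla w|^2\dd\rho+O(\tau e^2)=(1+O(\tau))e^2 .
\]
Since $w$ is supported in a fixed centered ball, Taylor's formula, \eqref{eq:flow} and \eqref{eq:orth} give
\begin{align*}
\int w\dd(Q_\#\mu_b-\mu_b)&=\int\nabla w\cdot(Q-I)x\dd\mu_b+O(eW^2)\\
&=\int\nabla w\cdot(Q-I)x\dd\rho+O(\tau eW)=O(\tau eW).
\end{align*}
Taylor's formula along an optimal coupling gives
\[
\int w\dd(\mu_a-Q_\#\mu_b)\le\|\nabla w\|_{L^2(\mu_a)}W+CeW^2\le(1+C\tau)eW .
\]
Together these estimates yield $(1-C\tau)e^2\le(1+C\tau)eW$, which proves \eqref{eq:claim}.

\emph{Step 4 (Reflections).} The $K$-orbit of $b$ consists of the circle orbits of $b$ and $\bar b$. Thus \eqref{eq:claim} and the hypothesis give the lower bound on $\dpw$. If $d\ge3$, the measure $\mu_b$ has a mirror symmetry, so $\dpw=\bar d$. If $d=2$ and $\det Q=-1$, then for small $\tau_0$
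\[
W\ge(1-C\tau)D_k(a,\bar b)\ge(1+C\tau)D_k(a,b)\ge\bar d(\mu_a,\mu_b).
\]
Again $\dpw=\bar d$.
\end{proof}

\section{An abstract framework for quotients by a circle}
This section does not involve transport. We show that circle quotients approximate flat tori, and that flat tori realize finite metrics with enough slack to correct all errors.

\subsection{From circle quotients to flat tori}
The first lemma is essentially due to Paz and Schnorr \cite{PS}. Sloane, Vaishampayan and Costa \cite{SVC} use the same device to approximate any lattice by a projection of $\Z^{N+1}$; their result is the model for the case $M=0$ of Proposition~\ref{prop:circle}.

\begin{lemma}[Cyclic approximation]\label{lem:cyc}
Let $B\in\R^{N\times N}$ be invertible. There are a sequence $t\to\infty$ and invertible integer matrices $P=P_t$ such that $tP^{-1}\to B$ and
\[
P^{-1}\Z^N=\Z^N+\Z\,k/q\qquad\text{for some }q\in\mathbb N,\ k\in\Z^N\text{ depending on }t .
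\]
\end{lemma}

\begin{proof}
By rational approximation, a diagonal argument and scaling, we may assume that $B^{-1}$ is an integer matrix. Its Hermite normal form is $B^{-1}=UH$, with $U\in GL_N(\Z)$ and $H$ upper triangular. Let $S$ have ones on the subdiagonal and zeros elsewhere, and put $P=U(tH+S)$ for $t\in\mathbb N$. Then $P/t\to B^{-1}$.

Modulo the $j$-th column of $tH+S$, the vector $e_{j+1}$ is an integer combination of $e_1,\dots,e_j$. Hence $e_1$ generates $\Z^N/(tH+S)\Z^N$. This finite group is isomorphic to $P^{-1}\Z^N/\Z^N$, which is therefore cyclic.
\end{proof}

For Theorem~\ref{thm:char} we also need flat bundles over tori. Given $\alpha_1,\dots,\alpha_M\in\R^N$, let $g\in\Z^N$ act on $\R^N\times\CC^M$ by
\begin{equation}\label{eq:action}
g(s,z)=\big(s+Bg,\ (e^{2\pi i\langle\alpha_l,g\rangle}z_l)_{l\le M}\big),\qquad\text{and set}\quad d_\alpha(v,v')=\min_g|v-gv'| .
\end{equation}
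For $M=0$ this is the distance of the flat torus $\R^N/B\Z^N$.

\begin{prop}[Realization in a circle quotient]\label{prop:circle}
Let $R>0$, $\varepsilon\in(0,1/3)$ and $\Omega=\R^N\times\{z\in\CC^M:|z|\le R\}$. There are $\alpha'$ with $|\alpha'-\alpha|<\varepsilon$, a frequency vector $k$ and a bounded map $a\colon\Omega\to\CC^J$ such that, for all $v,v'\in\Omega$,
\begin{gather}
(1-\varepsilon)\,d_{\alpha'}(v,v')\le D_k\big(a(v),a(v')\big)\le(1+\varepsilon)\,d_{\alpha'}(v,v'),\label{eq:bilip}\\
D_k\big(a(v),\overline{a(v')}\big)\ge2D_k\big(a(v),a(v')\big).\label{eq:mirror}
\end{gather}
\end{prop}

\begin{proof}
The number $\Delta=\operatorname{diam}(\R^N/B\Z^N)+2R$ bounds $d_{\alpha'}$ on $\Omega$ for every $\alpha'$.

\emph{Step 1 (Construction).} Take $t,P,q$ and $(k_1,\dots,k_N)$ from Lemma~\ref{lem:cyc}. Let $\beta_l\in\Z^N$ be nearest to $P^\top\alpha_l$, and put $\alpha_l'=P^{-\top}\beta_l=\alpha_l+O(1/t)$. From now on $\Z^N$ acts through $\alpha'$. Set $k_0=q$ and $k_{N+l}=\sum_{j=1}^N\beta_{l,j}k_j$. After adding multiples of $q$ to $k_1,\dots,k_{N+M}$, all frequencies are distinct and positive. With $y(s)=P^{-1}B^{-1}s$ and a parameter $r>0$, define
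\[
a(s,z)=\Big(r,\ \tfrac t{2\pi}e^{2\pi iy_1(s)},\dots,\tfrac t{2\pi}e^{2\pi iy_N(s)},\ z_1,\dots,z_M\Big).
\]
If $P^{-1}g\equiv\ell\,(k_1,\dots,k_N)/q$ modulo $\Z^N$, then $a(gv)=(2\pi\ell/q)\cdot a(v)$. Every $g\in\Z^N$ corresponds to some $\ell\in\Z$, and conversely. Thus
\[
D'(v,v'):=\min_{\ell\in\Z}\big|a(v)-(2\pi\ell/q)\cdot a(v')\big|=\min_{g\in\Z^N}|a(v)-a(gv')| .
\]

\emph{Step 2 (The cyclic group produces the lattice).} Since $tP^{-1}B^{-1}\to I$, the map $a$ is $(1+o(1))$-Lipschitz as $t\to\infty$. Hence $D'\le(1+o(1))d_{\alpha'}\le2\Delta$.

Conversely, let $g$ attain $D'(v,v')$. Adding an element of $P\Z^N$ to $g$ does not change $a(gv')$. We may therefore assume that
\[
h=y(s)-y(s')-P^{-1}g\in[-\tfrac12,\tfrac12]^N .
\]
For $1\le j\le N$, the $j$-th coordinate of $a(v)-a(gv')$ has modulus $(t/\pi)|\sin\pi h_j|\le2\Delta$. It follows that $h_j=O(1/t)$ and that this modulus is $(1+o(1))t|h_j|$. Since $th=tP^{-1}B^{-1}(s-s'-Bg)$, we obtain
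\[
D'(v,v')\ge(1-o(1))|v-gv'|\ge(1-o(1))\,d_{\alpha'}(v,v').
\]
These estimates are uniform in $v,v'$ and $r$. We now fix a large $t$.

\emph{Step 3 (The first coordinate selects the cyclic group).} Clearly $D_k\le D'$. Let $F(\theta)$ be the norm of $a(v)-\theta\cdot a(v')$ with the coordinate of index $0$ omitted. It is Lipschitz in $\theta$, with a constant $L$ independent of $v,v',r$. Let $\theta$ attain $D_k=D_k(a(v),a(v'))$, and let $\theta'$ be the nearest multiple of $2\pi/q$. Then
\[
D_k\ge r|e^{iq\theta}-1|\ge\tfrac2\pi rq\,|\theta-\theta'|,\qquad
D'\le F(\theta')\le F(\theta)+L|\theta-\theta'|\le\Big(1+\frac{\pi L}{2rq}\Big)D_k .
\]
For large $r$ this proves \eqref{eq:bilip}.

\emph{Step 4 (Mirror images).} Add one more real coordinate, with period $8\Delta$ and with zero component of $\alpha$. Apply Steps 1--3 to the enlarged space, and restrict $a$ to the slice where the new coordinate equals $2\Delta$. Distances within the slice are unchanged, since a nonzero period in the new direction costs at least $8\Delta$. Moreover, $\overline{a(s,z)}=a(-s,\bar z)$, and the slices at heights $\pm2\Delta$ have distance $4\Delta$. Hence the left side of \eqref{eq:mirror} is at least $4(1-\varepsilon)\Delta\ge2(1+\varepsilon)\Delta$.
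\end{proof}

\subsection{From flat tori to exact copies of finite metrics}
We use the lattice of integral flows of a graph \cite{BHN}. On integral flows a sum of squares measures length, a mechanism that also underlies \cite{ANN}. The negative term in \eqref{eq:Q} provides the slack that makes the embedding exact.

\begin{prop}[Exact realization]\label{prop:exact}
Let $(X,\delta)$ be a finite metric space. There are a flat torus $T$ and $\varepsilon>0$ with the following property. If $f\colon T\to(Y,d_Y)$ has distortion at most $1+\varepsilon$, then there are $v_x\in T$ and $c>0$ with
\[
d_Y^2\big(f(v_x),f(v_y)\big)=c^2\delta(x,y)\qquad\text{for all }x,y\in X .
\]
\end{prop}

\begin{proof}
\emph{Step 1 (A torus realizing $\delta-\eta$).} Let $\mathcal E$ be the arbitrarily oriented edge set of the complete graph on $X$, and let $\partial\colon\R^{\mathcal E}\to\R^X$ be its boundary operator. Choose $\eta>0$ so small that
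\begin{equation}\label{eq:Q}
\mathcal Q(\varphi)=\sum_{e\in\mathcal E}\delta_e\varphi_e^2-\frac\eta2|\partial\varphi|^2
\end{equation}
is positive definite.

Let $x\ne y$, and let $\varphi\in\Z^{\mathcal E}$ satisfy $\partial\varphi=\mathbf 1_y-\mathbf 1_x$. The vector $\partial\varphi$ sums to zero on each component of the support of $\varphi$, so this support contains a path from $x$ to $y$. The triangle inequality gives $\mathcal Q(\varphi)\ge\delta(x,y)-\eta$, with equality for the single edge.

For $L\in\mathbb N$, the set $\Lambda=\{\varphi\in\Z^{\mathcal E}:\partial\varphi\in L\Z^X\}$ is a lattice of full rank. Fix $o\in X$ and integral flows $\varphi_x$ with $\partial\varphi_x=\mathbf 1_x-\mathbf 1_o$. Each $\varphi\in\varphi_y-\varphi_x+\Lambda$ satisfies either $\partial\varphi=\mathbf 1_y-\mathbf 1_x$ or $|\partial\varphi|\ge L-1$. In the second case $\mathcal Q(\varphi)\to\infty$ uniformly as $L\to\infty$. For large $L$, the squared distance between $\varphi_x$ and $\varphi_y$ in the flat torus $(\R^{\mathcal E},\mathcal Q)/\Lambda$ is thus $\delta(x,y)-\eta$.

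\emph{Step 2 (A neighborhood of $\delta$).} Let $\sigma=\eta/(2|X|)$. Let $\Xi$ be the cube of symmetric matrices $\xi\in\R^{X\times X}$ with zero diagonal and $|\xi_{xy}|\le\sigma$. The matrix $(\eta I-\xi)/2$ is positive definite. The columns $w_x(\xi)$ of its square root are continuous in $\xi$ and satisfy $|w_x-w_y|^2=\eta+\xi_{xy}$ for $x\ne y$. Put
\[
T=(\R^{\mathcal E},\mathcal Q)/\Lambda\ \times\ \R^X/L\Z^X,\qquad v_x(\xi)=(\varphi_x,w_x(\xi)).
\]
For large $L$ we have $d_T^2(v_x(\xi),v_y(\xi))=\delta(x,y)+\xi_{xy}$ for all $\xi\in\Xi$.

\emph{Step 3 (Correction of the error).} Choose $\varepsilon$ with $((1+\varepsilon)^2-1)(\max\delta+\sigma)\le\sigma$, and let $c$ be the scale factor of $f$. The matrix
\[
G_{xy}(\xi)=c^{-2}d_Y^2\big(f(v_x(\xi)),f(v_y(\xi))\big)
\]
is continuous in $\xi$ and differs from $\delta+\xi$ by at most $\sigma$ in each entry. Hence $\xi\mapsto\delta+\xi-G(\xi)$ maps $\Xi$ into itself. Brouwer's theorem gives a fixed point, at which $G(\xi)=\delta$.
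\end{proof}

\section{Application to the MBB problem}

\subsection{Universality of smooth shapes}
\begin{thm}[Exact universality]\label{thm:main}
Let $d\ge2$ and let $\mathcal S\subset\mathcal P_2(\R^d)$ be rich, for instance one of the families \textup{(a)--(c)}.
\begin{enumerate}
\item For every $\varepsilon>0$, every flat torus embeds into $(\mathcal S,\bar d)$ with distortion at most $1+\varepsilon$, and $\bar d=\dpw$ on the image.
\item For every finite metric space $(X,\delta)$ there are $\mu_x\in\mathcal S$ and $c>0$ with
\[
\bar d^2(\mu_x,\mu_y)=\dpw^2(\mu_x,\mu_y)=c^2\delta(x,y)\qquad\text{for all }x,y\in X .
\]
After a common dilation of the measures, $c=1$.
\end{enumerate}
\end{thm}

\begin{proof}
Apply Proposition~\ref{prop:circle} with $M=0$. This fixes $k$ and a bounded map $a$. Send each point of the torus, represented by $s\in\R^N$, to $\mu_{\tau a(s)}$. For small $\tau>0$ these measures lie in $\mathcal S$, and \eqref{eq:mirror} allows us to apply Lemma~\ref{lem:lin}. Together with \eqref{eq:bilip}, this proves the first assertion. The second follows from Proposition~\ref{prop:exact} and the homogeneity of \eqref{eq:static} under dilations.
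\end{proof}

\subsection{Characterization of the geometry at the disc}
For a group $A$ of isometries of $\R^n$, we equip $\R^n/A$ with the pseudometric $\inf_{g\in A}|v-gv'|$.

\begin{thm}[Finite configurations near the uniform density]\label{thm:char}
For a finite metric space $X$ the following are equivalent.
\begin{enumerate}
\item For every $\varepsilon>0$, the space $X$ embeds into $(\mathcal D_\varepsilon,\bar d)$ with distortion at most $1+\varepsilon$.
\item For every $\varepsilon>0$, the space $X$ embeds with distortion at most $1+\varepsilon$ into some $\R^n/A$ with $A$ abelian.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1 ($1\Rightarrow2$).} If two probability densities on a convex domain take values in $[m_-,m_+]\subset(0,\infty)$, then by \cite[Theorem~5.34]{San}
\begin{equation}\label{eq:Hminus}
m_+^{-1/2}\|\mu-\nu\|_{\dot H^{-1}}\le W_2(\mu,\nu)\le m_-^{-1/2}\|\mu-\nu\|_{\dot H^{-1}} .
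\end{equation}
Subtracting the uniform density therefore embeds $(\mathcal D_\varepsilon,\bar d)$ into $\dot H^{-1}/SO(2)$ with distortion $1+O(\varepsilon)$. The circle acts on this Hilbert space orthogonally and strongly continuously, so its finite-dimensional invariant subspaces have dense union. The orthogonal projection onto a large one is equivariant and moves the finitely many given points arbitrarily little. This proves the second statement with $A=SO(2)$.

\emph{Step 2 (Normal form of an abelian action).} Fix finitely many points of $\R^n$ with positive mutual distances in $\R^n/A$. For each pair choose a group element that nearly attains the infimum. Passing to the subgroup they generate changes the distances arbitrarily little. We may thus assume that $\Z^m$ acts.

Extend the action to $\CC^n$ and diagonalize its commuting unitary linear parts. On each coordinate, $g$ acts by $z\mapsto\chi(g)z+b(g)$ for a character $\chi$. If $\chi(g)\ne1$ for some $g$, this element has a unique fixed point. By commutativity all elements fix it, and we take it as the origin. On the remaining coordinates the group acts by translations. The action thus becomes $(s,z)\mapsto(s+\Theta g,(\chi_l(g)z_l)_l)$ on $\R^{n'}\times\CC^M$, with a real matrix $\Theta$.

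\emph{Step 3 ($2\Rightarrow1$).} Let $(g,h)\in\Z^m\times\Z^{n'}$ act on $\R^m\times\R^{n'}\times\CC^M$ as in \eqref{eq:action}, with the same characters and with
\[
B=\begin{pmatrix}\eta I&0\\ \Theta&LI\end{pmatrix}.
\]
The squared distance between $(0,s,z)$ and $(0,s',z')$ is
\[
\min_{g,h}\ \eta^2|g|^2+|s-s'-\Theta g-Lh|^2+\sum_l|z_l-\chi_l(g)z_l'|^2 .
\]
For fixed $\eta>0$ the minimizing $g$ stay bounded, so $h=0$ when $L$ is large. The resulting value tends to the original squared distance as $\eta\to0$.

For fixed $B$ and finitely many points, only finitely many group elements compete. Hence $d_{\alpha'}\to d_\alpha$ on these points as $\alpha'\to\alpha$. We conclude with Proposition~\ref{prop:circle} and Lemma~\ref{lem:lin}, as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Planar point clouds and general exponents}
A point cloud is the uniform probability measure on a finite subset of $\R^2$. Let $d_p(\mu,\nu)$ be the infimum of $W_p(\mu,g_\#\nu)$ over all rigid motions $g$. The next result holds whether or not reflections are admitted.

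\begin{thm}[Universality of planar point clouds]\label{thm:clouds}
Let $p\in[1,\infty)$ and $\varepsilon>0$. The following spaces embed with distortion at most $1+\varepsilon$ into the planar point clouds of a common cardinality, equipped with $d_p$:
\begin{enumerate}
\item every torus $\R^N/B\Z^N$ with the quotient of the $\ell_p$ metric;
\item $(X,\delta^{1/p})$, for every finite metric space $(X,\delta)$.
\end{enumerate}
For $p=2$ the second embedding can be made isometric.
\end{thm}

\begin{proof}
Let $\Delta$ be the diameter of the torus. As in Step~4 of Proposition~\ref{prop:circle}, add a coordinate of period $8\Delta$ and identify the torus with the slice at height $2\Delta$. Below, $N$, $B$ and the distance $d_T$ refer to the enlarged torus.

\emph{Step 1 (Concentric polygons).} Take $t,P,q,k_1,\dots,k_N$ from Lemma~\ref{lem:cyc}, with $k_j>0$, and set $k_0=q$. Choose $c_1,\dots,c_N\in[t,t+1]$ and $c_0\ge t$ so that the numbers $c_jk_j^{1-1/p}$ are distinct. For an even integer $m$ put
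\[
n_j=mk_j,\qquad n=\sum_{j=0}^Nn_j,\qquad r_j=\frac{c_j}{2\pi}\,n_j^{1-1/p}.
\]
We will take $t$ large, then $c_0$, then $m$. For $y\in\R^{N+1}$, let $\nu_y$ be uniform on the points
\[
r_j\exp\big(2\pi i(y_j+l)/n_j\big),\qquad0\le j\le N,\quad0\le l<n_j .
\]
Rotation by $2\pi\theta/m$ replaces $y$ by $y+\theta(k_0,\dots,k_N)$, and complex conjugation replaces $y$ by $-y$.

Neighbors on the $j$-th circle have distance between $\frac12c_jn_j^{-1/p}$ and $c_jn_j^{-1/p}$. The gaps between the circles are larger by a factor of order $m$. For large $m$, sending each point of $\nu_{y'}$ to a nearest point of $\nu_y$, with ties broken counterclockwise, is therefore a bijection that preserves the circles. It is optimal, since every point travels the least possible distance. Writing $\|\cdot\|$ for the distance to $\Z$, we obtain
\begin{equation}\label{eq:rings}
nW_p^p(\nu_y,\nu_{y'})=\sum_{j=0}^Nn_j\Big(2r_j\sin\frac{\pi\|y_j-y_j'\|}{n_j}\Big)^p=(1+o(1))\sum_{j=0}^Nc_j^p\|y_j-y_j'\|^p
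\end{equation}
as $m\to\infty$, uniformly in $y,y'$.

\emph{Step 2 (Rotations and reflections).} Represent $s\in\R^N$ by $y=(0,P^{-1}B^{-1}s)$. By \eqref{eq:rings}, minimizing over rotations amounts to minimizing
\[
H(\theta)=\big(c_0^p\|q\theta\|^p+F(\theta)^p\big)^{1/p},\qquad F(\theta)^p=\sum_{j=1}^Nc_j^p\|y_j-y_j'-\theta k_j\|^p .
\]
The function $F$ has a Lipschitz constant $L$ independent of $y,y',c_0$. If $\theta'$ is the multiple of $1/q$ nearest to $\theta$, then
\[
H(\theta')=F(\theta')\le F(\theta)+\frac{L\|q\theta\|}q\le\Big(1+\frac L{qc_0}\Big)H(\theta).
\]
For large $c_0$ we may thus restrict to $\theta\in\Z/q$. By Lemma~\ref{lem:cyc}, as $t\to\infty$,
\[
\min_{\theta\in\Z/q}F(\theta)=(1+o(1))\min_{g\in\Z^N}\big|tP^{-1}B^{-1}(s-s'-Bg)\big|_p=(1+o(1))\,d_T(s,s').
\]
Hence the minimum $D$ of $W_p$ over rotations equals $n^{-1/p}d_T(s,s')$ up to a factor arbitrarily close to one. For reflections we get $d_T(s,-s')$ instead. On the slice this is at least $4\Delta$, whereas $d_T(s,s')\le\Delta$. So reflections do not help there, and $D\le2\Delta n^{-1/p}$.

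\emph{Step 3 (Translations).} Suppose that $x\mapsto Qx+b$, with $Q\in O(2)$, achieves distance at most $D$. Both clouds are centered, so $|b|\le D$ and $W_p(\nu_y,Q_\#\nu_{y'})\le2D$. In the matching of Step~1 between $\nu_y$ and $Q_\#\nu_{y'}$, all $n_j$ points of the $j$-th circle travel the same distance. This distance is thus at most $4\Delta n_j^{-1/p}$.

After translation by $b$, each such point is within $6\Delta n_j^{-1/p}$ of its partner. The partner is at least $\frac t2n_j^{-1/p}$ away from all other points of $\nu_y$. For $t>24\Delta$ it remains the nearest point, so the matching remains optimal. Its cost $\frac1n\sum_i|x_i-x_i'-b|^p$ is convex in $b$. It is also even in $b$, because all $n_j$ are even and the matching commutes with $x\mapsto-x$. It is therefore minimal at $b=0$. Hence $d_p=D$, which proves the first assertion.

\emph{Step 4 (Finite metrics).} In the notation of Proposition~\ref{prop:exact}, equip $\R^{\mathcal E}$ with the norm $(\sum_e\delta_e|\varphi_e|^p)^{1/p}$, which is isometric to an $\ell_p$ norm. Take the lattice $\{\varphi\in\Z^{\mathcal E}:\partial\varphi\in2\Z^X\}$. If $\varphi$ is integral and $\partial\varphi\equiv\mathbf 1_y-\mathbf 1_x$ modulo two, its support connects $x$ to $y$. The distance between $\varphi_x$ and $\varphi_y$ in this torus is thus $\delta(x,y)^{1/p}$, which gives the second assertion. For $p=2$, use Proposition~\ref{prop:exact} and a dilation instead.
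\end{proof}

\subsection{Consequences for invariant representations}
Let $Y$ be a Banach space of nontrivial type, such as a Hilbert space, or a complete CAT(0) space. The sharp metric cotype inequalities of \cite{MN} and \cite{EMN}, respectively, imply the following. There are $q,\Gamma<\infty$ such that for every $N$ there is an integer $m\in[N^{1/q},\Gamma N^{1/q}]$ for which all $f\colon\Z_{2m}^N\to Y$ satisfy
\begin{equation}\label{eq:cotype}
\sum_{j=1}^N\mathbb E_x\,d_Y^q\big(f(x+me_j),f(x)\big)\le\Gamma^qm^q\max_{|x-x'|_\infty=1}d_Y^q\big(f(x),f(x')\big).
\end{equation}

\begin{corollary}[No faithful features and no canonical pose]\label{cor:nogo}\leavevmode
\begin{enumerate}
\item There is no map $\Psi$ from the uniform distributions on planar convex domains, or from the planar point clouds, into such a space $Y$ with
\[
\omega_-(\bar d(\mu,\nu))\le d_Y(\Psi(\mu),\Psi(\nu))\le\omega_+(\bar d(\mu,\nu)),
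\]
where $\omega_\pm\colon[0,\infty)\to[0,\infty)$ and $\omega_-(r)\to\infty$ as $r\to\infty$.
\item For all $D\ge1$ and $\varepsilon\in(0,1/2]$ there are finitely many densities in $\mathcal D_\varepsilon$ such that, however each of them is rotated, some pair satisfies $W_2>D\,\bar d$.
\end{enumerate}
\end{corollary}

\begin{proof}
Realize the $\ell_\infty$ metric on $\Z_{2m}^N$ as $\bar d^2$ by Theorem~\ref{thm:main} or~\ref{thm:clouds}. Then \eqref{eq:cotype} gives $\omega_-(\sqrt m)\le\Gamma^2\omega_+(1)$, which fails for large $N$.

If the second assertion failed for some $D$ and $\varepsilon$, Theorem~\ref{thm:main} and \eqref{eq:Hminus} would embed the square root of every finite metric into Hilbert space with distortion at most $\sqrt3D$. This contradicts \eqref{eq:cotype} in the same way.
\end{proof}

\section{Discussion: Why only square roots?}\label{sec:disc}
We close with three limits of Theorem~\ref{thm:main}. All measures are centered. The first two arguments apply verbatim to $\dpw$.

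\paragraph{1. The exponent is optimal.}
Let $\alpha\in(1/2,1]$, and let $\delta$ be the metric of a connected $3$-regular graph with $n$ vertices and girth of order $\log n$. We show that every embedding $i\mapsto\mu_i$ of $\delta^\alpha$ into $(\mathcal P_2(\R^d),\bar d)$ has distortion $D\gtrsim(\log n)^{\alpha-1/2}$. The argument combines the lifting of Markov chains in \cite{ANN,ZolM} with the girth bound of \cite{LMN}.

For every edge choose a rotation $Q_{ij}$ and a coupling $\pi_{ij}$ of $\mu_i,\mu_j$ with $\int|y-Q_{ij}y'|^2\dd\pi_{ij}=\bar d^2(\mu_i,\mu_j)$. Let $Q_{ji}=Q_{ij}^{-1}$, and let $\pi_{ji}$ be the transpose of $\pi_{ij}$. Start from $(i,Q,y)$, with $i$ uniform, $Q$ an independent Haar rotation and $y\sim\mu_i$. Move to $(j,QQ_{ij},y')$, where $j$ is a uniform neighbor and $y'\sim\pi_{ij}(\cdot\mid y)$. This chain is stationary and reversible.

Put $F_t=Q_ty_t$. Given the vertex path and $Q_0$, the pair $(F_0,F_t)$ couples rotated copies of $\mu_{i_0}$ and $\mu_{i_t}$. The spectral theorem and the bound $1-\lambda^t\le t(1-\lambda)$ on $[-1,1]$ therefore give
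\[
\mathbb E\,\bar d^2(\mu_{i_0},\mu_{i_t})\le\mathbb E|F_t-F_0|^2\le t\,\mathbb E|F_1-F_0|^2=t\,\mathbb E\,\bar d^2(\mu_{i_0},\mu_{i_1}).
\]
For $t$ below half the girth we have $\mathbb E\,\delta(i_0,i_t)\ge t/3$. Jensen's inequality yields $(t/3)^{2\alpha}\le D^2t$, as claimed.

\paragraph{2. Entire tori cannot be embedded exactly.}
In an isometric image of a flat torus, let $\mu$ have the largest second moment. It is the midpoint of two other points $\mu_\pm$ at some distance $r>0$ from it. Align $\mu_\pm$ optimally with $\mu$ and glue optimal couplings. This gives random vectors with $\|X_\pm-X\|_{L^2}=r$ and $\|X_+-X_-\|_{L^2}\ge2r$. Hence $X=(X_++X_-)/2$, and
\[
\mathbb E|X|^2=\tfrac12\big(\mathbb E|X_+|^2+\mathbb E|X_-|^2\big)-r^2,
\]
a contradiction. The $\varepsilon$ in the first part of Theorem~\ref{thm:main} is thus necessary.

\paragraph{3. Distinct principal axes remove the effect.}
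Near a measure whose covariance has simple spectrum, rotate every measure so that its covariance is diagonal and ordered. As in Step~2 of Lemma~\ref{lem:lin}, an optimal $Q\in O(d)$ for two such measures lies within $C\dpw$ of a diagonal sign matrix. Hence $\dpw$ is locally comparable to the minimum of $W_2$ over $2^d$ sign changes. In this region the continuous group contributes no more than a finite one.

\paragraph{Conclusion.}
The Gaussian shapes form a Euclidean set \cite[Theorem~4]{MRS}, yet arbitrarily small smooth perturbations of the standard Gaussian realize the square root of every finite metric up to scale. The degeneracy at radial densities is therefore a property of the distance itself, which no choice of pose or of Euclidean features can remove.

\end{document}
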